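\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\toL}{\stackrel{\mathcal{L}}{\to}}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}

\begin{document}

\title[AB-LASSO without Sparsity]{Arellano-Bond LASSO Estimation without Sparsity or Rate Conditions}
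\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Arellano-Bond LASSO estimator of Chernozhukov, Fern\'andez-Val, Huang and Wang runs one LASSO regression in each period of a dynamic panel and uses the fitted values as instruments. Its asymptotic normality has been derived for an approximately sparse first step, under a condition that ties the number of periods $T$ to the number of units $N$. Heterogeneous unit effects, however, make the first step dense, even in the panel AR(1) model. We prove that the same estimator, computed without sample splitting or bias correction, is asymptotically normal with no sparsity assumption and no restriction on the relative growth of $N$ and $T$. Moments of any order above four suffice, and the data may be heteroskedastic and nonstationary. The penalty level has to satisfy $\sqrt N\ll\lambda\ll N$, and we show that both bounds are necessary. The usual standard errors remain valid. The main tool is a bound on the number of selected moment conditions that uses anti-concentration in place of bounded sparse eigenvalues.
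\end{abstract}

\maketitle

\section{Introduction}

Dynamic panel models let an outcome depend on its own past, on predetermined covariates, and on unobserved unit and time effects. The standard approach to estimation, due to \citet{ab91} and \citet{ab95}, transforms the model to remove the unit effects and uses past regressors as instruments. With $N$ units and $T$ periods this produces of order $T^2$ moment conditions. \citet{aa03} showed that the resulting bias is as large as the standard error when $T$ is proportional to $N$.

\citet{cfhw}, henceforth CFHW, proposed to select among these moment conditions by LASSO, period by period. They call the estimator AB-LASSO, and its cross-fitted version AB-LASSO-SS. Their main result, Theorem 3.2, states that both are asymptotically normal at the rate $\sqrt{NT}$ if
\begin{equation}\label{oldrate}
\max_{t<T}\sqrt{s_t^*}\,\log m_t/\sqrt N\to0 .
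\end{equation}
Here $m_t\asymp t$ is the number of instruments in period $t$, and $s_t^*$ is the size of a sparse approximation to the first step. They also require sub-Gaussian data, stationary errors, and sparse eigenvalues bounded above and below.

These conditions are hard to reconcile with heterogeneous unit effects. The first step predicts a regressor net of its unit effect. To do so it has to estimate that effect, which means averaging many lags with small coefficients. The same effect enters every lag, so the largest sparse eigenvalue grows with the number of lags. In Example \ref{ex:dense} no sparse approximation has both a vanishing error and a bounded eigenvalue.

Several strands of earlier work are close to ours. \citet{ph26} studies least squares first steps with at most $q_T$ prespecified instruments per period. Under heteroskedasticity he bounds the standardized bias by a term of order $q_T\log T/\sqrt{NT}$. \citet{ha09} and \citet{hqb19} use backward-demeaned regressors as instruments and obtain the limit distribution of the bias-corrected within estimator. That limit is therefore known to be attainable with instruments chosen by hand, and we use their instrument as a comparison point in the proofs. None of these papers covers instruments selected from the data. For cross sections, \citet{bcch12} analyze LASSO first steps under approximate sparsity. \citet{mns26}, also under approximate sparsity, express the cost of overfitting through the size of the selected model, building on \citet{tt12} and \citet{bz21}. That size is usually bounded through sparse eigenvalues \citep{bc13}, or characterized for well-conditioned Gaussian designs \citep{cmw23}. The unit effects rule out both routes.

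We make three contributions. First, we show that AB-LASSO is asymptotically normal, with valid standard errors, along every sequence $N,T\to\infty$ (Theorem \ref{thm:main}). We drop approximate sparsity, the upper eigenvalue bound, condition \eqref{oldrate}, sub-Gaussianity and stationarity. Remark \ref{rem:compare} lists what we assume instead. For AB-LASSO-SS we drop sparsity and replace \eqref{oldrate} by $\log T/N\to0$. Second, we determine the admissible penalties. A level $\lambda_N$ works for all designs in our class and all $T\to\infty$ if and only if $\sqrt N\ll\lambda_N\ll N$ (Theorem \ref{thm:sharp}). Third, we give finite-sample bounds on the number of selected moment conditions and on the overfitting term (Theorems \ref{thm:size} and \ref{thm:over}). They make no assumption on the first-step coefficients, and they allow unit-specific trends.

\subsection*{Notation.}
We write $|v|_r$ for the $\ell_r$-norm of a vector, $|v|=|v|_2$, and $|A|_{\op}$ for the spectral norm of a matrix. For a random vector, $\|U\|_r=(\E|U|^r)^{1/r}$. The cardinality of a set $S$ is $\#S$, and $\one$ is a vector of ones. The sum $\sum_{i,t}$ runs over $1\le i\le N$ and $1\le t\le T-1$, and $N,T\ge4$. The positive constants $C$ and $c$, and those implicit in $\lesssim$ and $\asymp$, may change from line to line and depend only on the constants in the assumptions. Limits are taken as $N,T\to\infty$ jointly. The distribution of the data may change with $(N,T)$.

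\subsection*{Outline.}
Section \ref{sec:model} recalls the model and the estimators. Section \ref{sec:main} states the results, and Section \ref{sec:end} concludes. The proofs are in the appendix.

\section{Model and Estimators}\label{sec:model}

The model is
\begin{equation}\label{model}
Y_{it}=\alpha_i+\gamma_t+X_{it}^\top\theta^0+\vps_{it},\qquad 1\le i\le N,\quad 1\le t\le T .
\end{equation}
The vector $X_{it}\in\R^d$ has fixed dimension and may contain $Y_{i,t-1}$. As in CFHW, the effects $\alpha_i$ and $\gamma_t$ are nonrandom. For any array $U_{it}$ and $t<T$, the forward orthogonal deviation and its demeaned version are
\[
\Delta U_{it}=c_t\Big(U_{it}-\frac1{T-t}\sum_{s=t+1}^TU_{is}\Big),\qquad
\Delta\widetilde U_{it}=\Delta U_{it}-\frac1N\sum_{j=1}^N\Delta U_{jt},
\]
where $c_t=\{(T-t)/(T-t+1)\}^{1/2}$. The following two estimators are those of CFHW.

\begin{Definition}[AB-LASSO]
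For each $t<T$ and each component $l\le d$, minimize
\begin{equation}\label{lasso}
\sum_{i=1}^N\Big(\Delta\widetilde X_{it,l}-\pi_0-\sum_{s=1}^tX_{is}^\top\pi_s\Big)^2+\lambda_t\sum_{s=1}^t\omega_{ts}|\pi_s|_1 ,
\end{equation}
and collect the fitted values in $\widehat Z_{it}\in\R^d$ (step 1). Then compute (step 2)
\[
\widehat\theta=\Big(\sum_{i,t}\widehat Z_{it}\Delta\widetilde X_{it}^\top\Big)^{-1}\sum_{i,t}\widehat Z_{it}\Delta\widetilde Y_{it}.
\]
\end{Definition}

\begin{Definition}[AB-LASSO-SS]
Divide the units into halves $A=\{i\le\lfloor N/2\rfloor\}$ and $B=\{i>\lfloor N/2\rfloor\}$, and demean within each half. Run step 1 on one half, and run step 2 on the other with the out-of-sample predictions as instruments. The estimator $\widehat\theta_{SS}$ is the average over the two assignments of the halves.
\end{Definition}

The variance estimator is $\widehat\Omega=\widehat Q^{-1}\widehat\Sigma(\widehat Q^{-1})^\top$, where
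\[
\widehat Q=\frac1{NT}\sum_{i,t}\widehat Z_{it}\Delta\widetilde X_{it}^\top,\qquad
\widehat\Sigma=\frac1{NT}\sum_{i,t}\widehat Z_{it}\widehat Z_{it}^\top\widehat\vps_{it}^{\,2},\qquad
\widehat\vps_{it}=\Delta\widetilde Y_{it}-\Delta\widetilde X_{it}^\top\widehat\theta .
\]

\section{Main Theorems}\label{sec:main}

Decompose the regressors as
\[
X_{it}=\mu_t+a_{it}+x_{it},\qquad \mu_t=\frac1N\sum_{i=1}^N\E X_{it},\qquad x_{it}=X_{it}-\E X_{it},
\]
so that $a_{it}$ is nonrandom and $\sum_ia_{it}=0$. We say that the effects are \emph{additive} if $a_{it}=a_i$ for all $t$. The next two assumptions are maintained throughout.

\begin{Assumption}[Data Generating Process]\label{as:dgp}
There are constants $p>4$ and $K\ge1$ and a summable sequence $(\psi_\ell)_{\ell\ge0}$, none depending on $(N,T)$, such that the following holds for all $i$ and $t$.
\begin{enumerate}
\item[(i)] The random elements $\xi_{is}$, $1\le i\le N$, $s\in\mathbb Z$, are independent, and $x_{it}$ is measurable with respect to $\cF_{it}=\sigma(\xi_{is}:s\le t)$. Replacing $\xi_{i,t-\ell}$ by an independent copy changes $x_{it}$ by at most $\psi_\ell$ in the norm $\|\cdot\|_p$.
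\item[(ii)] The error $\vps_{it}$ is $\cF_{i,t+1}$-measurable, $\E(\vps_{it}\mid\cF_{it})=0$, $\E(\vps_{it}^2\mid\cF_{it})\le K$, and $\|\vps_{it}\|_p\le K$.
\item[(iii)] $\Var(\sum_{s=1}^T\beta_s^\top x_{is})\ge K^{-1}\sum_{s=1}^T|\beta_s|^2$ for all $\beta_1,\dots,\beta_T\in\R^d$.
\item[(iv)] $|a_{it}|\le K$, $\ \sum_{j}\sum_{s<T}|a_{j,s+1}-a_{js}|^2\le KN$, and $\ \sum_j|a_{jt}-a_{jT}|^2\le KN(T-t)/T$.
\end{enumerate}
\end{Assumption}

\begin{Assumption}[Penalty Parameters]\label{as:pen}
The levels $\lambda_t>0$ and the weights $\omega_{ts}$ are nonrandom, and $K^{-1}\le\omega_{ts}\le K$.
\end{Assumption}

Part (i) of Assumption \ref{as:dgp} asks that the functional dependence measure of \citet{wu05} be summable. For a stationary process, part (iii) says that the spectral density is bounded below. With additive effects, part (iv) only requires bounded $a_i$. It also allows bounded unit-specific trends that are uniformly Lipschitz in $t/T$.

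\begin{Example}[Autoregression with Feedback]
Consider the stable system
\begin{align*}
Y_{it}&=\alpha_i+\theta_1^0Y_{i,t-1}+\theta_2^0D_{it}+\vps_{it},\qquad \vps_{it}=h_{it}(v_{it})e_{it},\\
D_{it}&=\nu_i+\rho D_{i,t-1}+\phi Y_{i,t-1}+v_{it},
\end{align*}
started in the infinite past, with bounded $\alpha_i$ and $\nu_i$. Let the $v_{it}$ and $e_{it}$ be independent and standardized, with bounded $p$th moments. Let the functions $h_{it}$ be uniformly bounded above and away from zero. For $X_{it}=(Y_{i,t-1},D_{it})^\top$, the process $x_{it}$ is a stable vector autoregression whose shocks are uncorrelated and have covariance matrices bounded below. The effects are additive, and Assumption \ref{as:dgp} holds with $\xi_{it}=(v_{it},e_{i,t-1})$ and geometrically decreasing $\psi_\ell$. \qed
\end{Example}

\begin{Example}[A Dense First Step]\label{ex:dense}
Let $Y_{it}=\alpha_i+\vps_{it}$ and $X_{it}=Y_{i,t-1}$, with i.i.d.\ standard normal errors and bounded effects. Suppose that $\sum_i\alpha_i=0$ and $N^{-1}\sum_i\alpha_i^2=v>0$. The average second moment matrix of $(X_{i1},\dots,X_{it})$ is $I_t+v\one\one^\top$. The average cross moment with $\Delta X_{it}$ is $c_t(0,\dots,0,1)^\top$. In the linear projection, all regressors dated before $t$ therefore have the same coefficient $-c_tv/(1+vt)$. The best approximation by $s$ of the $t$ regressors has mean squared error
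\[
c_t^2\Big(\frac v{1+vs}-\frac v{1+vt}\Big).
\]
As $t\to\infty$ this vanishes only if $s\to\infty$. But the second moment matrix of any $s$ regressors has largest eigenvalue $1+vs$, so the upper bound in Assumption 3.3 of CFHW then fails. The geometric decay in their Proposition 3.1 is derived after setting $\alpha_i=0$, and it does not extend to $v>0$. \qed
\end{Example}

\subsection{Properties of Step 1}\label{sec:step1}

Consistency of the fitted values follows from an $\ell_1$-comparison, in the spirit of \citet{gr04}, with a backward-demeaned regressor.

\begin{Proposition}[Consistency of Step 1]\label{prop:cons}
If the effects are additive, then
\[
\frac1{NT}\sum_{i,t}\E|\widehat Z_{it}-x_{it}|^2\lesssim\frac{\log T}T+\frac{1+\max_t\lambda_t}N .
\]
\end{Proposition}

This is not enough for inference. The bound allows arbitrarily small penalties, for which the first step overfits. We also need to know how many moment conditions are selected. For one of the $d$ regressions \eqref{lasso} in period $t$, with residuals $r_i$, let
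\[
\cA_t=\Big\{(s,m):\ s\le t,\ m\le d,\ \Big|\sum_iX_{is,m}r_i\Big|=\lambda_t\omega_{ts}/2\Big\}.
\]
This set contains every instrument that has a nonzero coefficient. Define
\[
R=\frac{N\vee T}{N\wedge T},\qquad
\Lambda=\sqrt N\wedge\min_{t\ge\sqrt T}\frac{\lambda_t}{\sqrt N},\qquad
b_t^2=\frac1{T-t}+\frac{T-t}T,\qquad \eta_t=b_t\wedge\frac1\Lambda .
\]

\begin{Theorem}[Number of Selected Moment Conditions]\label{thm:size}
If $\Lambda\ge1$ and $\sqrt T\le t<T$, then $\E\,\#\cA_t\le CRT\eta_t^{c}$.
\end{Theorem}

In particular, when $N\asymp T$ and $\Lambda\to\infty$, LASSO keeps a vanishing fraction of the instruments. The difficulty is that the unit effects can push all first-order conditions close to binding at once. We therefore subtract the conditions of two nearby lags, which cancels the effects. A Berry--Esseen bound then shows that two such conditions rarely bind together.

\subsection{Inference Theory for Step 2}\label{sec:step2}

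The response in \eqref{lasso} contains future regressors, so $\widehat Z_{it}$ is not predetermined. Let $(\xi'_{is})$ be an independent copy of the whole array $(\xi_{is})$. Let $\check Z_{it}$ be the fitted value in period $t$ after $\xi_{js}$ is replaced by $\xi'_{js}$ for all $j$ and all $s>t$. This infeasible instrument is predetermined, and the next theorem bounds the cost of using $\widehat Z_{it}$ in its place.

\begin{Theorem}[Overfitting Bound]\label{thm:over}
We have $\sum_{i,t}\E|\widehat Z_{it}-\check Z_{it}|^2\lesssim N\log T$, and
\[
\E\,\Big|\frac1{\sqrt{NT}}\sum_{i,t}(\widehat Z_{it}-\check Z_{it})\Delta\vps_{it}\Big|\lesssim
\begin{cases}
T^{-1/4}+\Lambda^{-c}&\text{if }\Lambda\ge1,\\
T^{-1/4}+R^{-1/4}\log T&\text{for all penalty levels.}
\end{cases}
\]
\end{Theorem}

The first of the two bounds is uniform in the shape $R$ of the panel. This is what removes the rate condition. To state the main theorem, let
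\[
Q=\frac1{NT}\sum_{i,t}\E(x_{it}x_{it}^\top),\qquad
\Sigma=\frac1{NT}\sum_{i,t}\E(x_{it}x_{it}^\top\vps_{it}^2),\qquad \Omega=Q^{-1}\Sigma Q^{-1}.
\]
The matrix $Q^{-1}$ is bounded by Assumption \ref{as:dgp}(iii). AB-LASSO-SS predicts out of sample, and for this estimator we need one more assumption.

\begin{Assumption}[Sample Splitting]\label{as:ss}
(i) $\log T/N\to0$, $\min_t\lambda_t\ge\sqrt N/K$, and $\E\exp(|x_{it}|^2/K^2)\le2$. (ii) The versions of $Q$ for the two halves differ by $o(1)$. The sample covariance matrices of $a_i$ in the two halves have the same range, and their nonzero eigenvalues are at least $1/K$.
\end{Assumption}

\begin{Theorem}[Asymptotic Normality of AB-LASSO and AB-LASSO-SS]\label{thm:main}
Suppose that the effects are additive, the eigenvalues of $\Sigma$ are bounded away from zero, and $\max_t\lambda_t/N\to0$.
\begin{enumerate}
\item[(a)] If $\min_{t\ge\sqrt T}\lambda_t/\sqrt N\to\infty$, then, along any sequence $N,T\to\infty$,
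\begin{equation}\label{clt}
\begin{gathered}
\sqrt{NT}(\widehat\theta-\theta^0)=Q^{-1}\frac1{\sqrt{NT}}\sum_{i,t}x_{it}\vps_{it}+o_\P(1),\\
\Omega^{-1/2}\sqrt{NT}(\widehat\theta-\theta^0)\toL\operatorname N(0,I_d).
\end{gathered}
\end{equation}
Moreover, $\widehat\Omega-\Omega=o_\P(1)$.
\item[(b)] Under Assumption \ref{as:ss}, \eqref{clt} holds for $\widehat\theta_{SS}$.
\end{enumerate}
\end{Theorem}

For example, $\lambda_t=N^{3/4}$ is valid in part (a) whatever the relative size of $N$ and $T$. The order $\lambda_t\asymp\sqrt{N\log m_t}$ used by CFHW is valid whenever $\log T/N\to0$. Neither end of the range can be extended.

\begin{Theorem}[Sharpness of the Penalty Range]\label{thm:sharp}
Let $\omega_{ts}=1$.
\begin{enumerate}
\item[(a)] Let $Y_{it}=\vps_{it}$ be i.i.d.\ standard normal, $X_{it}=Y_{i,t-1}$, and $T=N$. If $\max_t\lambda_t/N\to0$ and $\lambda_{T-1}=O(\sqrt N)$, then $\sqrt{NT}(\widehat\theta-\theta^0)$ is tight and each of its subsequential limits has a strictly negative mean.
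\item[(b)] For each $\kappa>0$ there is a design satisfying Assumption \ref{as:dgp}, with additive effects and $\Sigma$ bounded below, in which all $\widehat Z_{it}$ vanish whenever $\min_t\lambda_t\ge\kappa N$.
\end{enumerate}
Consequently, for a common level $\lambda_t=\lambda_N$, conclusion \eqref{clt} holds for all such designs and all $T=T_N\to\infty$ if and only if $\lambda_N/\sqrt N\to\infty$ and $\lambda_N/N\to0$.
\end{Theorem}

\begin{Remark}[Unbalanced Dimensions]
Part (a) shows that one small penalty, in the last period, can cause bias when $N=T$. If $R/(\log T)^4\to\infty$, no lower bound on the penalties is needed in Theorem \ref{thm:main}(a). The proof uses the lower bound only through Theorem \ref{thm:over}, whose second case then applies. \qed
\end{Remark}

\begin{Remark}[Efficiency]
The expansion in \eqref{clt} is that of the infeasible least squares estimator that knows all the effects and regresses on $x_{it}$. In the stationary panel AR(1) model with i.i.d.\ Gaussian errors, $\Omega\to1-(\theta^0)^2$. This is the efficiency bound that \citet{hk02} derive for $N\asymp T$. CFHW note this value of the variance, and Theorem \ref{thm:main} shows that it is attained with heterogeneous effects. \qed
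\end{Remark}

\subsection{Model with Unit-Specific Trends}\label{sec:trend}

Theorems \ref{thm:size} and \ref{thm:over} do not require additive effects. With trends, the limit of the instruments depends on how well the trends can be predicted. It is enough that such a limit exists; no rate of convergence is needed. For an array $Z_{it}\in\R^d$, let
\[
Q_Z=\frac1{NT}\sum_{i,t}\E\{Z_{it}(\Delta a_{it}+\Delta x_{it})^\top\},\qquad
U_Z=\frac1{\sqrt{NT}}\sum_{i,t}Z_{it}\Delta\vps_{it}.
\]

\begin{Assumption}[Limit Instruments]\label{as:lim}
There are $\cF_{it}$-measurable vectors $Z_{it}$, with $\|Z_{it}\|_p$ and $|Q_Z^{-1}|_{\op}$ bounded for large $N$ and $T$, such that $\sum_{i,t}|\widehat Z_{it}-Z_{it}|^2=o_\P(NT)$.
\end{Assumption}

\begin{Theorem}[Asymptotic Normality with Trends]\label{thm:trend}
Suppose that Assumption \ref{as:lim} holds, $\Lambda\to\infty$, and the eigenvalues of $\Var(U_Z)$ are bounded away from zero. Then, with $\Omega_Z=Q_Z^{-1}\Var(U_Z)(Q_Z^{-1})^\top$,
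\[
\sqrt{NT}(\widehat\theta-\theta^0)=Q_Z^{-1}U_Z+o_\P(1),\qquad
\Omega_Z^{-1/2}\sqrt{NT}(\widehat\theta-\theta^0)\toL\operatorname N(0,I_d).
\]
If $a_{it}$ is affine in $t$ and $\max_t\lambda_t/N\to0$, then Assumption \ref{as:lim} holds with $Z_{it}=x_{it}+\Delta a_{it}$.
\end{Theorem}

\begin{Remark}[Comparison of the Assumptions]\label{rem:compare}
Our assumptions are not formally implied by those of CFHW. We ask for more in four places. The errors are martingale differences with respect to the innovations, whereas CFHW condition on the observed history. The lower eigenvalue bound applies to the stochastic part of the regressors in all directions, whereas theirs applies to second moments in sparse directions. Unit-specific trends must satisfy Assumptions \ref{as:dgp}(iv) and \ref{as:lim}. Finally, the penalties must satisfy Assumption \ref{as:pen} and lie in the stated range. \qed
\end{Remark}

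\section{Concluding Remarks}\label{sec:end}

AB-LASSO does not need a sparse first step. A penalty of smaller order than $N$ makes the instruments consistent, and a penalty of larger order than $\sqrt N$ prevents overfitting, whatever the shape of the panel.

Several questions remain. The exponent $c$ that our proof gives in Theorem \ref{thm:over} is small, so the bound offers little guidance on the choice of penalty within the admissible range. The proof uses the continuity of the LASSO fit in the response, with the penalty held fixed. It therefore covers neither post-LASSO nor residual-based penalty weights. We have not treated the model of CFHW with high-dimensional covariates, and we do not claim that $\log T/N\to0$ is necessary for AB-LASSO-SS.

\appendix

\section{Technical Proofs}

We may assume $p\le6$, and we put $q=p/2\in(2,3]$ and $q'=q/(q-1)$. Because the data are demeaned and the intercept is not penalized, $\mu_t$ does not affect the estimators. We therefore set $\mu_t=0$, so that $\sum_i\E X_{it}=0$. Let $\cF_t$ be generated by $\cF_{1t},\dots,\cF_{Nt}$. Write $\xi_t=(\xi_{it})_{i\le N}$, $\vps_t=(\vps_{it})_{i\le N}$ and $J=I_N-\one\one^\top/N$.

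Most arguments concern one period $t$ and one component $l$. We then write $k=T-t$, $W=W_t=(\Delta X_{it,l})_{i\le N}$ and $x_t=(x_{it,l})_{i\le N}$. The $N\times dt$ matrix $V$ has rows $(X_{i1}^\top,\dots,X_{it}^\top)$ and columns $V_j$. Let $\pen(\pi)=\sum_j\tau_j|\pi_j|$, where $\tau_j=\lambda_t\omega_{ts}/2$ if column $j$ is dated $s$. For $y\in\R^N$, put
\[
f_t(y)=JV\pi(y),\qquad \pi(y)\in\arg\min_\pi\{|J(y-V\pi)|^2+2\pen(\pi)\}.
\]
Then $(\widehat Z_{it,l})_{i\le N}=f_t(W)$. Let $\cA(y)$ be the set of $j$ with $|V_j^\top\{Jy-f_t(y)\}|=\tau_j$, so that $\cA_t=\cA(W)$. The projection on the span of $\{JV_j:j\in S\}$ is $P_S$, and $P$ is the projection on the column space of $JV$.

\subsection{Some Useful Lemmas}

We repeatedly use the inequality $\|\sum_nD_n\|_r^2\le(r-1)\sum_n\|D_n\|_r^2$ for real martingale differences and $r\ge2$ \citep{rio09}.

\begin{Lemma}[Moments]\label{lem:mom}
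(a) Let $U$ be a function of $(\xi_{iu})_{u\in\mathbb Z}$ with $\|U\|_r<\infty$, $r\ge2$. Let $U^{(u)}$ be its value after $\xi_{iu}$ is replaced by an independent copy. For every $I\subseteq\mathbb Z$,
\[
\|U-\E(U\mid\xi_{iu},u\notin I)\|_r^2\le(r-1)\sum_{u\in I}\|U-U^{(u)}\|_r^2 .
\]
(b) Let $U=b+\sum_{s=1}^T\beta_s^\top x_{is}$ with nonrandom coefficients, and $\bar\beta_u=\sum_{s\ge u\vee1}|\beta_s|\psi_{s-u}$. Then $\|U-U^{(u)}\|_p\le\bar\beta_u$, $\sum_u\bar\beta_u^2\lesssim|\beta|^2$, and $\|U\|_1\asymp\|U\|_2\asymp\|U\|_p\asymp|b|+|\beta|$.
\end{Lemma}

\begin{proof}
For (a), reveal the variables indexed by $I$ one at a time. Each increment of the resulting martingale is a conditional expectation of $U-U^{(u)}$. Apply Jensen's and Rio's inequalities. In (b), the first two claims follow from the triangle inequality and Young's convolution inequality. Part (a) then gives $\|U\|_p\lesssim|b|+|\beta|$, and Assumption \ref{as:dgp}(iii) gives $\|U\|_2\gtrsim|b|+|\beta|$. Finally, $\|U\|_2^3\le\|U\|_1\|U\|_4^2$ by H\"older's inequality.
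\end{proof}

The next lemma is standard; see \citet{tt12} for part (a).

\begin{Lemma}[LASSO Inequalities]\label{lem:lasso}
(a) The vector $g=f_t(y)-f_t(y')$ lies in the range of $P_{\cA(y)\cup\cA(y')}$ and satisfies $|g|^2\le g^\top(y-y')$. Hence $|g|\le|P(y-y')|$ and $|f_t(y)|\le|y|$.

(b) Let $\widehat\pi=\pi(W)$ and $r=JW-f_t(W)$. For any $\pi^*$, with $e=W-V\pi^*$,
\[
|r|^2+\pen(\widehat\pi)\le\pen(\pi^*)+|r||e| .
\]
\end{Lemma}

\begin{proof}
The optimality condition is
\begin{equation}\label{kkt}
\{Jy-f_t(y)\}^\top V\{\pi-\pi(y)\}\le\pen(\pi)-\pen(\pi(y))\quad\text{for all }\pi .
\end{equation}
It implies that $|V_j^\top\{Jy-f_t(y)\}|\le\tau_j$, with equality if $\pi_j(y)\ne0$. For (a), add \eqref{kkt} at $(y,\pi(y'))$ and at $(y',\pi(y))$, and note that $f_t(0)=0$. For (b), take $y=W$ and $\pi=\pi^*$, and use $JV(\pi^*-\widehat\pi)=r-Je$.
\end{proof}

Unless stated otherwise, $\pi^*$ is the vector for which
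\[
(V\pi^*)_i=c_t\Big(X_{it,l}-\frac1h\sum_{s=t-h+1}^tX_{is,l}\Big),\qquad h=t\wedge k .
\]
Then $|\pi^*|_1\le2$, and $e/c_t$ is the difference between a backward and a forward average. By Lemma \ref{lem:mom} and Assumption \ref{as:dgp}(iv),
\begin{equation}\label{ebound}
\E|e|^2\lesssim N\Big(\frac1h+\frac kT\Big)\lesssim Nb_t^2,\qquad\text{and}\qquad \|e\|_4^2\lesssim\frac Nh\ \text{ for additive effects}.
\end{equation}
The second inequality holds because $k/T>1/2$ when $h<k$. Lemma \ref{lem:lasso}(b) gives
\begin{equation}\label{slow}
|r|^2\lesssim\lambda_t+|e|^2,\qquad |\widehat\pi|_1\lesssim1+\frac{|e|\,(|r|\wedge|e|)}{\lambda_t}.
\end{equation}

The following lower bound is a version of the small-ball method of \citet{me15}.

\begin{Lemma}[Lower Bound for the Design]\label{lem:low}
For nonrandom $\delta$ define $\Gamma(\delta)=\E|V\delta|_1$. Then $\Gamma(\delta)\gtrsim N|\delta|$. There are random variables $\Xi_q,\Xi_\infty\ge0$ such that, for all $t$ and $\delta$ simultaneously,
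\[
\Gamma(\delta)\le\sqrt N|JV\delta|+\min\{\Xi_q|\delta|_{q'},\ \Xi_\infty|\delta|_1\}.
\]
We have $\E\Xi_q\lesssim\sqrt N\,T^{1/q}$. Under Assumption \ref{as:ss}(i), $\E\Xi_\infty\lesssim\sqrt{N\log T}$.
\end{Lemma}

\begin{proof}
The first claim follows from Lemma \ref{lem:mom}(b). Padding $\delta$ with zeros, we may take $t=T$. For $n\in\{q,\infty\}$ with conjugate exponent $n'$, let
\[
\Xi_n=\sup_{|\delta|_{n'}\le1}\{\Gamma(\delta)-|V\delta|_1\}+|V^\top\one|_n .
\]
The inequality follows from $|V\delta|_1\le\sqrt N|JV\delta|+|\one^\top V\delta|$. By symmetrization and contraction \citep[Lemma 6.3 and Theorem 4.12]{lt91}, the supremum has expectation at most $4\E|V^\top\epsilon|_n$, where $\epsilon$ is an independent vector of random signs. Each coordinate of $V^\top\epsilon$ and of $V^\top\one$ is a sum of $N$ independent centered terms. These terms are bounded in $\|\cdot\|_q$, and they are uniformly sub-Gaussian under Assumption \ref{as:ss}(i). This gives the two moment bounds.
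\end{proof}

\begin{Lemma}[Spectral Norm]\label{lem:op}
Let $\mathbf x_m=(x_{is,m})_{i\le N,s\le T}$. For $M\ge1$,
\[
\P(|\mathbf x_m|_{\op}>M\sqrt{N+T})\lesssim M^{-2}+(N+T)^{-c}.
\]
\end{Lemma}

\begin{proof}
We use the following case of Theorem 1.2 of \citet{glpt}. Let $y_1,\dots,y_n$ be independent vectors in $\R^n$ with $\P(|y_i^\top a|\ge u)\le u^{-p}$ for all unit vectors $a$ and all $u>0$, where $4<p\le8$. Then, with probability at least $1-Cn^{-c}$,
\[
\sup_{|a|=1}\Big|\sum_i\{(y_i^\top a)^2-\E(y_i^\top a)^2\}\Big|\le C\big(\max_i|y_i|^2+n\big).
\]
Pad $\mathbf x_m$ with zeros to a square matrix of order $n=N+T$, with rows $y_i$. By Lemma \ref{lem:mom}(b), the hypothesis holds after scaling by a constant. So $|\mathbf x_m|_{\op}^2\lesssim\max_i|y_i|^2+n$ with that probability. Lemma \ref{lem:mom}(a) and Young's inequality give $\Var(|y_i|^2)\lesssim T$. Hence $\E\max_i|y_i|^2\lesssim T+\sqrt{NT}\lesssim n$, and Markov's inequality completes the proof.
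\end{proof}

\begin{Lemma}[Projections on Selected Instruments]\label{lem:proj}
Suppose that the coordinates of $v\in\R^N$ are independent with mean zero given $\cF_t$, and that $\|v_i\|_4\lesssim1$.

(a) $\E|Pv|^2\lesssim\sqrt{N(N\wedge t)}$. If the conditional variances are bounded, then $\E|Pv|^2\lesssim N\wedge t$.

(b) Let $\widehat S$ be a random set, which may depend on $v$, with $\E\,\#\widehat S\le\phi T$ for some $\phi>0$. Then $\E|P_{\widehat S}v|^2\lesssim(N\vee T)\phi^{1/4}$.
\end{Lemma}

\begin{proof}
Since $P$ is $\cF_t$-measurable, $\E|Pv|^2=\E\sum_iP_{ii}v_i^2$. Part (a) follows from $\sum_iP_{ii}^2\le\sum_iP_{ii}\le N\wedge dt$ and the Cauchy--Schwarz inequality.

In (b) we may assume $\phi\le1$. Let $v_i'$ be $v_i1\{|v_i|\le b\}$ minus its conditional mean. Then $\E|v-v'|^2\lesssim N/b^2$. Hoeffding's lemma gives $\E(e^{y^\top v'}\mid\cF_t)\le e^{b^2|y|^2/2}$. Take $y=P_Sz/(\sqrt2\,b)$ and integrate over a standard normal vector $z$. For each fixed set $S$ this gives
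\[
\E\exp\{|P_Sv'|^2/(4b^2)\}\le2^{\#S/2}.
\]
Multiplying by $(\phi/\sqrt2)^{\#S}$ and summing over $S$ gives at most $(1+\phi)^{dt}\le e^{\phi dT}$. By Jensen's inequality,
\[
\E|P_{\widehat S}v'|^2\le4b^2\{\phi dT+\phi T\log(\sqrt2/\phi)\}\lesssim b^2T\sqrt\phi .
\]
Now choose $b=\phi^{-1/8}$.
\end{proof}

\begin{Lemma}[Predetermined Instruments]\label{lem:mart}
Let $\mathcal H$ be a $\sigma$-field independent of $(\xi_{is})$, and let $H_t\in\R^N$ be $\cF_t\vee\mathcal H$-measurable. Then $\E(\sum_tH_t^\top\Delta\vps_t)^2\le K\sum_t\E|H_t|^2$. If $\sum_t|H_t|^2=o_\P(NT)$, then $\sum_tH_t^\top\Delta\vps_t=o_\P(\sqrt{NT})$.
\end{Lemma}

\begin{proof}
With $c_TH_T=0$,
\begin{equation}\label{sharp}
\sum_{t<T}H_t^\top\Delta\vps_t=\sum_{s=1}^T(H_s^\sharp)^\top\vps_s,\qquad H_s^\sharp=c_sH_s-\sum_{t<s}\frac{c_tH_t}{T-t}.
\end{equation}
The right side is a martingale transform. The matrix of forward orthogonal deviations has orthonormal rows, so $\sum_s|H_s^\sharp|^2=\sum_t|H_t|^2$. This proves the first claim. For the second, multiply the $s$th term by $1\{\sum_{u\le s}|H_u^\sharp|^2\le\epsilon NT\}$. The new sum has variance at most $K\epsilon NT$ and equals the old one with probability tending to one. Let $\epsilon\downarrow0$.
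\end{proof}

\subsection{Proofs for Section \ref{sec:step1}}

\begin{proof}[Proof of Proposition \ref{prop:cons}]
We have
\begin{equation}\label{fitdec}
f_t(W)-x_t=-r+J(W-x_t)-(I_N-J)x_t .
\end{equation}
By \eqref{ebound}, \eqref{slow} and Lemma \ref{lem:mom}, the three terms have mean squares of order at most $\lambda_t+N/h$, $N/k$ and $1$. Sum over $t$ and $l$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:size}]
Write $\eta=\eta_t$ and $\kappa=1-2/q>0$. Note that $(N\vee T)^{-1/2}\le\eta\le1$ and $b_t/\Lambda\le\sqrt2\,\eta$. It suffices to prove that
\begin{equation}\label{goal}
\E\,\#\cA_t\le CT(M^{-1}+M^{C}\eta^{c})\qquad\text{for all }M\ge R .
\end{equation}
Indeed, let $c'=c/(C+1)$. If $\eta^{-c'}\ge R$, take $M=\eta^{-c'}$. Otherwise $R\eta^{c'}>1$, and the theorem follows from $\#\cA_t\le dT$.

Fix $M\ge R$, and write $a\preceq b$ for $a\le CM^Cb$. Thus $N\preceq T\preceq N$ and $1/N+1/T\preceq\eta^2$.

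\smallskip
\underline{Step 1: The population LASSO.}
Let $\pi^0$ minimize $\E|W-V\pi|^2+2\pen(\pi)$. Put $w=W-V\pi^0$ and $\sigma^2=\E|w|^2$. The optimality condition is
\begin{equation}\label{popkkt}
\E\{w^\top V(\pi-\pi^0)\}\le\pen(\pi)-\pen(\pi^0)\quad\text{for all nonrandom }\pi .
\end{equation}
The $w_i$ are independent, and $\E\one^\top w=0$. Each has the form in Lemma \ref{lem:mom}(b), with a vector $\beta$ that does not depend on $i$.

This vector has $k$ entries equal to $-c_t/k$, so $\sigma^2\gtrsim N/k$. If $\pi^0=0$, then $\sigma^2\gtrsim N$. If $\pi^0_j\neq0$ for some $j$, then $\tau_j=|\E V_j^\top w|\lesssim\sqrt N\sigma$. In both cases $\sigma\gtrsim\Lambda$. Therefore $1/\sigma\lesssim\sqrt{k/N}\wedge\Lambda^{-1}\le\sqrt M\eta$.

Taking $\pi=\pi^*$ in \eqref{popkkt} gives $\pen(\pi^0)\le\pen(\pi^*)+\sigma\|e\|_2$. By \eqref{ebound},
\begin{equation}\label{deloc}
\max_i\|w_i\|_2\lesssim1+|\pi^0|_1\lesssim1+\sigma b_t/\Lambda\lesssim\sqrt M\eta\,\sigma .
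\end{equation}

\smallskip
\underline{Step 2: The sample residual is close to $w$.}
Put $\delta=\widehat\pi-\pi^0$ and $g=JV\delta$, so that $r=Jw-g$. Add \eqref{kkt} at $(W,\pi^0)$ to the deterministic inequality \eqref{popkkt} evaluated at $\widehat\pi$. This gives
\begin{equation}\label{basic}
|g|^2\le\zeta^\top\delta,\qquad \zeta=V^\top Jw-\E(V^\top w).
\end{equation}
Here $\zeta_j=\sum_i\{V_{ij}w_i-\E(V_{ij}w_i)\}-(\one^\top V_j)(\one^\top w)/N$. Since $\|w_i\|_p\lesssim\|w_i\|_2$, Rio's and H\"older's inequalities give $\|\one^\top w\|_p\lesssim\sigma$ and $\|\zeta_j\|_q\lesssim\sigma$. Let $\mathcal E$ be the event on which
\begin{gather*}
|w|\vee|\one^\top w|\le M\sigma,\qquad |e|\le M\sqrt Nb_t,\qquad |\zeta|_q\le M\sigma T^{1/q},\\
\Xi_q\le M\sqrt N\,T^{1/q},\qquad \max_{m\le d}|\mathbf x_m|_{\op}\le M\sqrt{N+T}.
\end{gather*}
By Markov's inequality and Lemmas \ref{lem:low} and \ref{lem:op}, $\P(\mathcal E^c)\lesssim M^{-1}+\eta^c$.

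Define $G=|g|/\sigma$, $H=\sqrt N|\delta|/\sigma$ and $L=N^{1/q}|\delta|_{q'}/\sigma$. On $\mathcal E$,
\[
G^2\preceq L,\qquad H\preceq G+L,\qquad |\delta|_1/\sigma\preceq\eta(1+G),\qquad L\le(|\delta|_1/\sigma)^\kappa H^{1-\kappa}.
\]
The first bound follows from \eqref{basic}, and the second from Lemma \ref{lem:low}. The third follows from \eqref{slow}, \eqref{deloc} and $|r|\le(M+G)\sigma$. The fourth is the interpolation inequality $|\delta|_{q'}\le|\delta|_1^\kappa|\delta|^{1-\kappa}$.

The first two bounds give $1+G\preceq1+L$ and $H\preceq1+L$. The last two then give $L\le C_1M^{C_1}\eta^\kappa(1+L)$ for a constant $C_1$. If $C_1M^{C_1}\eta^\kappa>1/2$, then \eqref{goal} is trivial for suitable constants. Otherwise $G^2\preceq L\preceq\eta^\kappa$. Since $|w-Jw|^2\le M^2\sigma^2/N$ on $\mathcal E$, we obtain
\begin{equation}\label{close}
|r-w|^2\preceq\eta^\kappa\sigma^2\quad\text{on }\mathcal E .
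\end{equation}

\smallskip
\underline{Step 3: Anti-concentration.}
Fix $m\le d$ and write $X_s$ for the column $(X_{is,m})_{i\le N}$. Call $(s,s')$ a \emph{pair} if $1\le s<s'\le t$ and $s'-s\le M$. We claim that all but $CM$ pairs satisfy
\begin{equation}\label{anti}
\sup_{y\in\R}\P\big(|(X_{s'}-X_s)^\top w-y|\le\sigma/M^2\big)\lesssim M^{-2}+(\sqrt M\eta)^{q-2}.
\end{equation}

Let $\nu>0$ be a small constant, and choose $n_0\ge1$ with $\sum_{\ell\ge n_0}\psi_\ell^2\le\nu^2$. To a pair, attach the set of dates $I=(s-n_0,s]\cup(s'-n_0,s']$. By Lemma \ref{lem:mom}(b), at most $Cn_0/\nu^2$ dates $u$ have $\bar\beta_u^2>\nu^2|\beta|^2/n_0$. Discard the pairs whose set $I$ contains such a date. There are at most $Cn_0^2M/\nu^2$ of them.

For a remaining pair, let
\[
A_i=X_{is',m}-X_{is,m},\qquad A_i^\circ=\E(A_i\mid\xi_{iu},u\in I),\qquad w_i^\circ=\E(w_i\mid\xi_{iu},u\notin I).
\]
By Lemma \ref{lem:mom}, $\|A_i-A_i^\circ\|_4\le C\nu$ and $\|w_i-w_i^\circ\|_4\le C\nu\|w_i\|_2$, with $C$ not depending on $\nu$. The variables $A_i^\circ$ and $w_i^\circ$ are independent, so $\Var(A_i^\circ w_i^\circ)\ge\Var(A_i^\circ)\|w_i^\circ\|_2^2$. Assumption \ref{as:dgp}(iii) gives $\Var(A_i)\ge2/K$. The standard deviations therefore satisfy
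\[
\sd(A_iw_i)\ge\sd(A_i^\circ)\|w_i^\circ\|_2-C\nu\|w_i\|_2\ge\big(\sqrt{2/K}-C'\nu\big)\|w_i\|_2 .
\]
Fix $\nu$ so that the last factor is at least $K^{-1/2}$. Then $\Var(\sum_iA_iw_i)\ge\sigma^2/K$. By \eqref{deloc},
\[
\sum_i\E|A_iw_i-\E(A_iw_i)|^q\lesssim\sum_i\|w_i\|_2^q\lesssim(\sqrt M\eta)^{q-2}\sigma^q .
\]
For a sum of independent variables and $2<q\le3$, the Kolmogorov distance to the normal law with the same mean and variance is at most a constant times the sum of the $q$th absolute central moments, divided by the $q$th power of the standard deviation \citep[Chapter V, Theorem 6]{pe75}. This proves \eqref{anti}.

\smallskip
\underline{Step 4: Counting.}
Fix also a sign $\varsigma\in\{-1,1\}$. Let $S$ be the set of $s\le t$ with $X_s^\top r=\varsigma\lambda_t\omega_{ts}/2$. At most $T/M$ of the gaps between consecutive elements of $S$ exceed $M$. Hence
\[
\#S\le1+T/M+\#\{\text{pairs with both elements in }S\}.
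\]
For such a pair, $(X_{s'}-X_s)^\top r$ equals the nonrandom number $y_{ss'}=\varsigma\lambda_t(\omega_{ts'}-\omega_{ts})/2$. So one of the following holds:
\[
\text{(I)}\ \ |(X_{s'}-X_s)^\top(r-w)|>\sigma/M^2,\qquad
\text{(II)}\ \ |(X_{s'}-X_s)^\top w-y_{ss'}|\le\sigma/M^2 .
\]

For $j\le M$, let $D_j$ be the matrix with columns $X_{s+j}-X_s$, $s\le t-j$. By Assumption \ref{as:dgp}(iv), $\E D_j$ has Frobenius norm at most $j\sqrt{KN}$. Thus $|D_j|_{\op}\le2|\mathbf x_m|_{\op}+j\sqrt{KN}\preceq\sqrt T$ on $\mathcal E$. By \eqref{close}, the number of pairs satisfying (I) on $\mathcal E$ is at most
\[
M^4\sigma^{-2}\sum_{j\le M}|D_j|_{\op}^2|r-w|^2\preceq T\eta^\kappa .
\]
There are at most $MT$ pairs. By \eqref{anti}, the expected number satisfying (II) is at most a constant times $M+T/M+MT(\sqrt M\eta)^{q-2}$. Also $1+M\preceq T\eta^2$, and $\#S\le T$ on $\mathcal E^c$. Adding these bounds over the $2d$ choices of $(m,\varsigma)$ gives \eqref{goal}.
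\end{proof}

\subsection{Proofs for Section \ref{sec:step2}}

\begin{proof}[Proof of Theorem \ref{thm:over}]
Fix a component $l$. Let $W_t'$ be $W_t$ with $\xi_s$ replaced by $\xi_s'$ for all $s>t$. Let $W_t^\dagger$ be $W_t$ with only $\xi_{t+1}$ replaced by $\xi_{t+1}'$. Then $(\check Z_{it,l})_{i\le N}=f_t(W_t')$. The vectors $W_t$, $W_t^\dagger$ and $W_t'$ have the same law given $\cF_t$, so Theorem \ref{thm:size} applies to each. By Assumption \ref{as:dgp}(i) and Lemma \ref{lem:mom},
\begin{equation}\label{couple}
\|W_{it}-W_{it}^\dagger\|_p\lesssim k^{-1},\qquad\|W_{it}-W_{it}'\|_p\lesssim k^{-1/2}.
\end{equation}
The first claim of the theorem follows from Lemma \ref{lem:lasso}(a).

With $\bar\vps_t=k^{-1}\sum_{s>t}\vps_s$, write $\{f_t(W_t)-f_t(W_t')\}^\top\Delta\vps_t=G_t+B_{1t}-B_{2t}$, where
\begin{gather*}
G_t=c_t\{f_t(W_t^\dagger)-f_t(W_t')\}^\top\vps_t,\\
B_{1t}=c_t\{f_t(W_t)-f_t(W_t^\dagger)\}^\top\vps_t,\qquad
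B_{2t}=c_t\{f_t(W_t)-f_t(W_t')\}^\top\bar\vps_t .
\end{gather*}

\smallskip
\underline{Step 1: The centered part.}
The vector multiplying $\vps_t$ in $G_t$ does not involve $\xi_{t+1}$. Given all innovations other than $\xi_{t+1}$, the $\vps_{it}$ are independent, with mean zero and variance at most $K$. Hence $G_t$ has conditional mean zero, and $\E G_t^2\lesssim N/(T-t)$ by \eqref{couple}.

For $s>t$, let $G_t^{(s)}$ be $G_t$ with $\xi_{s+1}$ replaced by a new independent copy. Then $\E(G_t^{(s)}G_s)=0$. Within $G_t$, the replacement affects only $W_t^\dagger$, and it changes each coordinate by at most $C/(T-t)$ in $\|\cdot\|_2$. The same conditioning gives $\|G_t-G_t^{(s)}\|_2\lesssim\sqrt N/(T-t)$. Therefore
\[
\E\Big(\sum_tG_t\Big)^2\lesssim\sum_{t<T}\frac N{T-t}+\sum_{t<s<T}\frac N{(T-t)\sqrt{T-s}}\lesssim N\sqrt T .
\]
This accounts for the term $T^{-1/4}$.

\smallskip
\underline{Step 2: The bias.}
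By Lemma \ref{lem:lasso}(a), each $B_t\in\{B_{1t},B_{2t}\}$ satisfies $k|B_t|\le|P_{\widehat S}v|\,|Pz|$. For $B_{1t}$ and $B_{2t}$, respectively, the triple $(v,z,\widehat S)$ is
\[
\big(\vps_t,\ k(W_t-W_t^\dagger),\ \cA(W_t)\cup\cA(W_t^\dagger)\big),\qquad
\big(\sqrt k\,\bar\vps_t,\ \sqrt k(W_t-W_t'),\ \cA(W_t)\cup\cA(W_t')\big).
\]
In both cases $v$ and $z$ satisfy the hypothesis of Lemma \ref{lem:proj}, and $v$ has bounded conditional variances. Part (a) of that lemma and the Cauchy--Schwarz inequality give
\begin{equation}\label{rank}
k\,\E|B_t|\lesssim N^{1/4}(N\wedge t)^{3/4}\le\sqrt{NT}\,R^{-1/4}.
\end{equation}
Dividing by $k$ and summing over $t$ proves the bound for arbitrary penalty levels.

Now let $\Lambda\ge1$ and $t\ge\sqrt T$. Theorem \ref{thm:size} and Lemma \ref{lem:proj}(b), with $\phi=CR\eta_t^c$, give
\begin{equation}\label{sel}
k\,\E|B_t|\lesssim(N\vee T)(R\eta_t^c)^{1/8}=\sqrt{NT}\,R^{5/8}\eta_t^{c/8}.
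\end{equation}
Take the geometric mean of \eqref{rank} and \eqref{sel} with weights $5/7$ and $2/7$. The powers of $R$ cancel, and we get
\[
k\,\E|B_t|\lesssim\sqrt{NT}\,\eta_t^{c/28}\le\sqrt{NT}\,(b_t/\Lambda)^{c_0},\qquad c_0=c/56 .
\]
The sum of $b_t^{c_0}/k$ over $t$ is bounded, because $\sum_{k<T}k^{-1}\{k^{-c_0/2}+(k/T)^{c_0/2}\}\le C$. These periods therefore contribute at most $C\sqrt{NT}\Lambda^{-c_0}$. For $t<\sqrt T$ we have $k\ge T/2$, and \eqref{rank} gives $\E|B_t|\lesssim\sqrt{Nt}/T$. Those periods contribute at most $C\sqrt N$.
\end{proof}

The next lemma is used for both Theorem \ref{thm:main} and Theorem \ref{thm:trend}.

\begin{Lemma}[Linear Expansion]\label{lem:lin}
Let $Z_{it}$ be $\cF_{it}$-measurable, with $\|Z_{it}\|_p$ and $|Q_Z^{-1}|_{\op}$ bounded.

(a) If $\sum_{i,t}|\widehat Z_{it}-Z_{it}|^2=o_\P(NT)$, then $\widehat Q=Q_Z+o_\P(1)$. If also $\Lambda\to\infty$, then $\sqrt{NT}(\widehat\theta-\theta^0)=Q_Z^{-1}U_Z+o_\P(1)$.

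(b) Suppose that the out-of-sample instruments, demeaned within each half, converge to $Z_{it}$ in the same sense, and that the versions of $Q_Z$ for the two halves differ by $o(1)$. Then the same expansion holds for $\widehat\theta_{SS}$.

(c) If the eigenvalues of $\Var(U_Z)$ are bounded below, then $\Var(U_Z)^{-1/2}U_Z\toL\operatorname N(0,I_d)$.
\end{Lemma}

\begin{proof}
(a) Since $\sum_i\widehat Z_{it}=0$, we may replace $\Delta\widetilde X_{it}$ and $\Delta\widetilde\vps_{it}$ by $\Delta X_{it}$ and $\Delta\vps_{it}$ in step 2. By the Cauchy--Schwarz inequality, $\widehat Q=(NT)^{-1}\sum_{i,t}Z_{it}\Delta X_{it}^\top+o_\P(1)$. The leading term is an average of $N$ independent matrices with bounded second moments, so it equals $Q_Z+o_\P(1)$. Theorem \ref{thm:over} allows us to replace $\widehat Z_{it}$ by $\check Z_{it}$ in $\sum_{i,t}\widehat Z_{it}\Delta\vps_{it}$. It also gives $\sum_{i,t}|\check Z_{it}-Z_{it}|^2=o_\P(NT)$. Lemma \ref{lem:mart}, with $\mathcal H=\sigma(\xi')$, then allows us to replace $\check Z_{it}$ by $Z_{it}$, and it shows that $U_Z=O_\P(1)$.

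(b) Demeaning the instruments within a half does not change the estimator. Repeat the argument of (a) in each half, with $\mathcal H$ generated by the other half. The instruments are already predetermined, so Theorem \ref{thm:over} is not needed. Average the two expansions.

(c) By \eqref{sharp}, $U_Z=N^{-1/2}\sum_iU_i$, where the $U_i=T^{-1/2}\sum_{s\le T}Z_{is}^\sharp\vps_{is}$ are independent and centered. We have $\|Z_{is}^\sharp\|_p\lesssim1+\log\{T/(T-s+1)\}$, and the squares of these bounds sum to $O(T)$. Rio's inequality gives $\|U_i\|_q\lesssim1$. Since $q>2$, Lyapunov's theorem applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $Z_{it}=x_{it}$. Since $\|\Delta X_{it}-x_{it}\|_2\lesssim(T-t)^{-1/2}$, we have $Q_Z-Q\to0$. By Lemma \ref{lem:mom}(b), $\|x_{is}^\sharp-x_{is}1\{s<T\}\|_2^2\lesssim1/(T-s+1)$. Hence $U_Z-(NT)^{-1/2}\sum_{i,t}x_{it}\vps_{it}\to0$ in mean square, and $\Var(U_Z)-\Sigma\to0$.

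\smallskip
\underline{AB-LASSO.} The condition in part (a) means that $\Lambda\to\infty$. So \eqref{clt} follows from Proposition \ref{prop:cons} and Lemma \ref{lem:lin}.

\smallskip
\underline{The variance estimator.} We already have $\widehat Q-Q=o_\P(1)$. The matrices $T^{-1}\sum_tx_{it}x_{it}^\top\vps_{it}^2$ are independent over $i$ and have bounded moments of order $p/4>1$. Their average is therefore $\Sigma+o_\P(1)$. By the Cauchy--Schwarz inequality, it remains to show that each term on the right of
\[
\widehat Z_{it}\widehat\vps_{it}-x_{it}\vps_{it}
=\widehat Z_{it}(\widehat\vps_{it}-\Delta\vps_{it})+(\widehat Z_{it}-x_{it})\Delta\vps_{it}+x_{it}(\Delta\vps_{it}-\vps_{it})
\]
has a sum of squares of order $o_\P(NT)$.

In the first term, $\widehat\vps_{it}-\Delta\vps_{it}=-\one^\top\Delta\vps_t/N-\Delta\widetilde X_{it}^\top(\widehat\theta-\theta^0)$. We have $|f_t(W)|\le|W|$ and $\E\{|W|^2(\one^\top\Delta\vps_t/N)^2\}\lesssim1$. Also $\max_{i,t}|\Delta\widetilde X_{it}|\,|\widehat\theta-\theta^0|=O_\P((NT)^{1/p-1/2})$. The sum of squares is thus $O_\P(T+(NT)^{2/p})$.

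For the second term, fix $i$, $t$ and $l$. Replace only the $i$th coordinate of $W_t$ by $W_{it}'$, apply $f_t$, and let $F$ be the $i$th coordinate of the result. By Lemma \ref{lem:lasso}(a), $|F-\widehat Z_{it,l}|\le|W_{it}-W_{it}'|$. The variable $F$ does not involve $\xi_{is}$ for $s>t$, and it has the same law as $\widehat Z_{it,l}$ given $\cF_t$. By \eqref{couple} and $\E\{(\Delta\vps_{it})^2\mid\cF_{it}\}\le K$,
\[
\E\{(\widehat Z_{it,l}-x_{it,l})^2(\Delta\vps_{it})^2\}\lesssim k^{-1}+\E(F-x_{it,l})^2=k^{-1}+\E(\widehat Z_{it,l}-x_{it,l})^2 .
\]
Proposition \ref{prop:cons} now applies. Finally, the third term has mean square at most $C/k$.

\smallskip
\underline{AB-LASSO-SS.} We verify the hypothesis of Lemma \ref{lem:lin}(b) when step 1 is run on $A$; the other case is symmetric. Subscripts denote restriction to a half, and $\widehat\pi$, $e$, $\Gamma$ and $\Xi_\infty$ refer to $A$, with the effects recentered in $A$. As in Proposition \ref{prop:cons}, $\sum_t\E|J_BV_B\pi^*-x_{t,B}|^2\lesssim N\log T+T$. So it suffices to show that $\sum_t|J_BV_B\delta_t|^2=o_\P(NT)$, where $\delta_t=\widehat\pi-\pi^*$.

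Let $\bar\delta_t\in\R^d$ be the sum of the $t$ blocks of $\delta_t$, projected on the common range in Assumption \ref{as:ss}(ii). Given the data in $A$, the mean of $|J_BV_B\delta_t|^2$ is at most $CN(|\delta_t|^2+|\bar\delta_t|^2)$. Let $\bar a_A$ be the mean of $a_i$ in $A$. If $\bar\delta_t\ne0$, Jensen's inequality gives
\[
\Gamma(\delta_t)\ge\sum_{i\in A}|(a_i-\bar a_A)^\top\bar\delta_t|\ge\frac{\sum_{i\in A}\{(a_i-\bar a_A)^\top\bar\delta_t\}^2}{2K|\bar\delta_t|}\gtrsim N|\bar\delta_t| .
\]
By Lemma \ref{lem:low} and \eqref{slow},
\begin{align*}
N(|\delta_t|^2+|\bar\delta_t|^2)&\lesssim|J_AV_A\delta_t|^2+\Xi_\infty^2|\delta_t|_1^2/N\\
&\lesssim\lambda_t+|e|^2+(\Xi_\infty^2/N)(1+|e|^4/\lambda_t^2).
\end{align*}
The factor $\Xi_\infty^2/N=O_\P(\log T)$ does not depend on $t$. By \eqref{ebound}, $\sum_t\E|e|^4/\lambda_t^2\lesssim N\sum_th^{-2}\lesssim N$. The sum over $t$ is thus $O_\P(T\max_t\lambda_t+(N+T)\log T)=o_\P(NT)$. The conditional Markov inequality completes the proof.
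\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
(a) Assumption \ref{as:dgp} holds with $\xi_{it}=\vps_{i,t-1}$. By Proposition \ref{prop:cons} and Lemma \ref{lem:lin}(a), $\widehat Q\to1$ in probability. Let $U=\sum_tf_t(W_t)^\top\Delta\vps_t$, so that $\sqrt{NT}(\widehat\theta-\theta^0)=\widehat Q^{-1}U/N$. We show that $\|U\|_2\lesssim N$, and that $\E U\le-cN$ for large $N$. The claim then follows by uniform integrability.

Write $W_t=W_t^0+u_t$, where $W_t^0=c_t\vps_{t-1}$ and $u_t=-(c_t/k)\sum_{s=t}^{T-1}\vps_s$. Each coordinate of $u_t$ has variance $c_t^2/k$, and covariance $-c_t^2/k^2$ with the same coordinate of $\Delta\vps_t$. Hence $v_t=\Delta\vps_t+u_t/k$ is independent of $(u_t,\cF_t)$. Its coordinates are i.i.d.\ centered normal with variance at most one. With $g_t=f_t(W_t)-f_t(W_t^0)$,
\[
U=\sum_tf_t(W_t^0)^\top\Delta\vps_t+\sum_tg_t^\top v_t-\sum_t\frac{g_t^\top u_t}{T-t}.
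\]
Lemma \ref{lem:lasso}(a) gives $|g_t|^2\le g_t^\top u_t\le|u_t|^2$. In the norm $\|\cdot\|_2$, the three sums are bounded by constants times $\sqrt{NT}$, $\sum_k\sqrt{N/k}$ and $\sum_kN/k^2$, where the first bound uses Lemma \ref{lem:mart}. So $\|U\|_2\lesssim N$. The first two sums have mean zero, so $\E U\le-\E|g_{T-1}|^2$.

Now let $t=T-1$ and $r^0=JW_t^0-f_t(W_t^0)$. Since $W_t^0$ is $c_t$ times a column of $V$, comparing values of the objective gives $|r^0|^2\le\lambda_t$. The residual $r=Ju_t+r^0-g_t$ satisfies $|V_j^\top r|\le\lambda_t/2$ for all $j$. Therefore
\[
\sum_{j\le t}\big(|V_j^\top Ju_t|-\lambda_t/2\big)_+^2\le|V|_{\op}^2\big(|g_t|+\sqrt{\lambda_t}\big)^2 .
\]
Given $u_t$, the $V_j^\top Ju_t$ are i.i.d.\ $\operatorname N(0,|Ju_t|^2)$, and $|Ju_t|^2/N\to1/2$ in probability. Since $\lambda_t=O(\sqrt N)$, the left side exceeds $cN^2$ with probability tending to one. The matrix $V$ has i.i.d.\ standard normal entries, so $|V|_{\op}\le3\sqrt N$ with probability tending to one. Hence $\E|g_{T-1}|^2\ge cN$ for large $N$.

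(b) Let $X_{it}$ be i.i.d.\ uniform on $\{-b,b\}$, with $0<b^2<\kappa/4$. Let the errors be i.i.d.\ standard normal and independent of the regressors. Then $|V_j^\top JW|\le2b^2N<\lambda_t/2$ for all $j$, so $f_t(W)=0$.

For the final statement, sufficiency is Theorem \ref{thm:main}(a). If $\lambda_N/N\not\to0$, part (b) applies along a subsequence, and $\widehat\theta$ is undefined there. If $\lambda_N/N\to0$ but $\lambda_N/\sqrt N\not\to\infty$, part (a) applies along a subsequence.
\end{proof}

\subsection{Proof for Section \ref{sec:trend}}

\begin{proof}[Proof of Theorem \ref{thm:trend}]
The expansion and the normal limit are parts (a) and (c) of Lemma \ref{lem:lin}.

Suppose that $a_{it}$ is affine in $t$, and fix $\epsilon>0$. Let $T$ be large and $t\ge\epsilon T$. The average of an affine function over $(t,T]$ is a linear combination of its averages over $[1,\lfloor t/2\rfloor]$ and $(\lfloor t/2\rfloor,t]$. The two coefficients do not depend on the function and are bounded by $C/\epsilon$. Use this combination in place of the backward average in $\pi^*$. Then $|\pi^*|_1\lesssim1/\epsilon$ and $\E|e|^2\lesssim N/(\epsilon^2h)$. Lemma \ref{lem:lasso}(b) gives $\E|r|^2\lesssim\epsilon^{-2}(\lambda_t+N/h)$. For $t<\epsilon T$, we use $\E|r|^2\le\E|W|^2\lesssim N$. Since $\epsilon$ is arbitrary, $\sum_t\E|r|^2=o(NT)$.

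Now use \eqref{fitdec} with $Z_{it}=x_{it}+\Delta a_{it}$ in place of $x_{it}$. Its last two terms obey the same bounds as before, because $\Delta X_{it}-Z_{it}=\Delta x_{it}-x_{it}$ and $\sum_i\Delta a_{it}=0$. This proves the convergence required in Assumption \ref{as:lim}. Finally,
\[
Q_Z=Q+\frac1{NT}\sum_{i,t}\Delta a_{it}\Delta a_{it}^\top+o(1),
\]
which has a bounded inverse for large $N$ and $T$.
\end{proof}

\end{document}
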